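\documentclass[11pt,a4paper]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\spn}{span}
\newcommand{\M}[1]{\langle #1\rangle}
\newcommand{\bbQ}{\mathbb{Q}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\brho}{\bar\rho}
\newcommand{\tp}{^{\mathsf T}}

\title{Higher local rank and border-rank barriers\\
for 48-term matrix-multiplication decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The rank radius of a tensor decomposition is the largest $k$ such that no sum
of at most $k$ of its terms can be shortened; the border radius is the
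analogue for border rank. For the $48$-term Li--Wang--Hu decomposition $D(2)$
of $4\times4$ matrix multiplication over $\bbC$, Agarwal proved that these
radii are at least $12$ and $8$. We raise the bounds to $13$ and $12$, at
$D(2)$ and at all but finitely many members of the family $D(t)$. A shorter
complex decomposition must then discard at least fourteen summands. For the
Dumas--Pernet--Sedoglavic decomposition $D(1/4)$, the rational form of the
AlphaEvolve algorithm, we prove rank radius at least $13$ and border radius at
least $11$. The rank proof combines a structural classification of supports
with small factor spans and a splitting argument on the sixteen-term core. It
reaches $D(2)$ by reduction modulo $7$. The border proof uses an alternating
flattening and a count of Koszul kernels. The results for $D(2)$ and for
generic $t$ take some of Agarwal's computer certificates as inputs; no new
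machine computation is needed. We obtain no new bound on the rank of the full
matrix-multiplication tensor.
\end{abstract}

\section{Introduction and results}\label{sec:intro}

How large a part of a known $48$-term algorithm for $4\times4$ matrices is
provably optimal, exactly or in the border sense? For a decomposition $D$, the
rank radius $\rho(D)$ is the largest $k$ such that every sum of $j\le k$ of
its terms has rank $j$. The border radius $\brho(D)$ uses border rank instead.
Agarwal \cite{Ag} introduced these radii and studied them on the family
$D(t)$, $t\ne0$, which Li, Wang and Hu \cite{LWH} constructed through the
decomposition of Dumas, Pernet and Sedoglavic \cite{DPS}. The main theorem of
\cite{Ag} gives $\rho(D(2))\ge12$ and $\brho(D(2))\ge8$, and shows that the
corresponding radius for uniqueness is exactly $11$. We improve both
inequalities.

\begin{theorem}\label{thm:main}
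Over $\bbC$, for $t=2$ and for all but finitely many $t\in\bbC^\times$,
\[
 \rho(D(t))\ge13,\qquad \brho(D(t))\ge12 .
\]
The border bound holds on a Zariski-open neighborhood of $D(2)$ in the variety
of $48$-term decompositions of $\M{4,4,4}$. Moreover $\rho(D(1/4))\ge13$ and
$\brho(D(1/4))\ge11$.
\end{theorem}

\begin{table}[htbp]
\centering
\begin{tabular}{@{}lcccc@{}}
\toprule
&\multicolumn{2}{c}{Rank radius}&\multicolumn{2}{c}{Border radius}\\
Scope&\cite{Ag}&here&\cite{Ag}&here\\
\midrule
$D(2)$&12&13&8&12\\
$D(t)$, all but finitely many $t$&12&13&8&12\\
generic point of a component through $D(2)$&11&12&8&12\\
$D(1/4)$&3&13&3&11\\
the core, for every $t\ne0$&11&13&3&11\\
\bottomrule
\end{tabular}
\caption{Lower bounds over $\bbC$. None is claimed to be sharp.}
\end{table}

The splitting theorem of Lovitz and Petrov \cite{LP} shows that a minimal
reducible support $S$ has factor spans of total dimension at most $2|S|$.
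Through size twelve, \cite{Ag} lists such supports by exhaustive search. We
treat size thirteen by describing the $32$ summands outside the core as the
edges of a graph. Inside the core, a thirteen-term support has total span
$24$, three below what the splitting criterion requires. There we apply
splitting after projecting away half of one mode, and finish with a completion
argument in the spirit of \cite[\S5]{Ag}.

For border rank, the Kruskal-type criterion of Blomenhofer and Lovitz
\cite{BL} is defeated by the dependent triples of $D(t)$. We use instead the
alternating contraction and Dilworth truncation from Sivan's decomposition
algorithm \cite{Siv}. Together with the minors of \cite{Ag}, this leaves four
twelve-term supports, which we settle with a Koszul flattening \cite{LO}.

\section{Minimal reducible supports}\label{sec:minimal}

Let $D=(a_i\otimes b_i\otimes c_i)_i$ be a family of nonzero product tensors
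in $A\otimes B\otimes C$. For a set $S$ of indices, called a support, let
$T_S$ be the sum of its terms and put $A(S)=\spn\{a_i:i\in S\}$ and
$d_A(S)=\dim A(S)$. Use the same notation in the other modes, and set
\[
 d(S)=d_A(S)+d_B(S)+d_C(S),\qquad \varphi(S)=d(S)-2|S| .
\]
The support is \emph{reducible} if $\rank T_S<|S|$. Supersets of reducible
supports are reducible. An index $i\in S$ is an \emph{$A$-coloop} if
$a_i\notin A(S\setminus\{i\})$. It is a \emph{double coloop} if it is a coloop
in at least two modes. Deleting a double coloop does not increase $\varphi$.
Tensor ranks are always over $\bbC$.

We use the splitting theorem in the following form.

\begin{lemma}[{Lovitz--Petrov \cite[Thm.~4]{LP}}]\label{lem:split}
If a family $E$ of nonzero product tensors sums to zero and no nonempty proper
subfamily does, then $d(E)\le|E|+1$.
\end{lemma}

\begin{lemma}\label{lem:minimal}
An inclusion-minimal reducible support $S$ has $\varphi(S)\le0$ and has no
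double coloop.
\end{lemma}

\begin{proof}
The first assertion is \cite[Cor.~20]{LP}. Adjoin to $S$ the negatives of the
terms of a shortest decomposition of $T_S$. A proper zero-sum subfamily would
shorten that decomposition or give a smaller reducible support. So
Lemma~\ref{lem:split} applies, with $|E|\le2|S|-1$.

The second is the classical substitution argument. Let $i$ be a coloop in $A$
and $C$, and let $\alpha\in A^*$ vanish on $A(S\setminus\{i\})$ but not on
$a_i$. Some first factor $a'$ of a shortest decomposition has
$\alpha(a')\ne0$. Project $A$ onto $\ker\alpha$ along $a'$, and project $c_i$
away while fixing the other third factors. This gives
$\rank T_{S\setminus\{i\}}\le\rank T_S-1$, so $S$ is not minimal.
\end{proof}

\section{Certificates}\label{sec:cert}

The construction in the next proof is Sivan's \cite[Lemma~3.5 and
Cor.~3.6]{Siv}, where it is used under the uniqueness condition $\varphi\ge2$.
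We only observe that $\varphi\ge1$ suffices and that the conclusion concerns
border rank.

\begin{theorem}[Span criterion]\label{thm:span}
If $\varphi(I)\ge1$ for every nonempty $I\subseteq S$, then $T_S$ has border
rank $|S|$.
\end{theorem}

\begin{proof}
Put $W=A\oplus B\oplus C$ and $F_i=\spn(a_i,b_i,c_i)\subseteq W$, and take a
generic $h\in W^*$. Lov\'asz's theorem (\cite{Lov}; see
\cite[Thm.~7.1]{Siv}) states that
\[
 \dim\sum_{i\in S}(F_i\cap\ker h)
 =\min_{\Pi}\sum_{I\in\Pi}\Bigl(\dim\sum_{i\in I}F_i-1\Bigr),
\]
where $\Pi$ ranges over the partitions of $S$. Each summand on the right is
$d(I)-1\ge2|I|$, so the planes $F_i\cap\ker h$ are independent.

The linear map $a\otimes b\otimes c\mapsto\iota_h(a\wedge b\wedge c)$ sends
every product tensor to a skew matrix of rank at most two. For the $i$th term
that matrix has image $F_i\cap\ker h$. Hence $T_S$ is sent to a matrix of rank
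$2|S|$, and its border rank is at least $|S|$.
\end{proof}

Next let $f_1,\dots,f_r$ be nonzero vectors in a space $F$ of dimension $q$.
For a family of vectors $y=(y_1,\dots,y_r)$ in another space, put
\[
 \kappa_j(y)=\dim\Bigl\{(\omega_i)\in(\Lambda^jF)^r:\
 f_i\wedge\omega_i=0\text{ for all }i,\ \sum_i\omega_i\otimes y_i=0\Bigr\}.
\]
The saturated flattenings used in \cite{KMW,Ag} are those for which both
kernels in the next lemma vanish.

\begin{lemma}[Koszul kernels]\label{lem:koszul}
If $\kappa_{p+1}(y)+\kappa_{q-p}(y')<\binom{q-1}{p}$, then
$\sum_if_i\otimes y_i\otimes y'_i\in F\otimes Y\otimes Y'$ has border rank $r$.
\end{lemma}

\begin{proof}
The Koszul flattening $\Lambda^pF\otimes Y'^*\to\Lambda^{p+1}F\otimes Y$ has
rank at most $N=\binom{q-1}{p}$ on a product tensor \cite{LO}. For our tensor
it factors through $\bigoplus_if_i\wedge\Lambda^pF$, which has dimension $rN$.
The second factor has a kernel of dimension $\kappa_{p+1}(y)$. Under
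$(\Lambda^pF)^*\cong\Lambda^{q-p}F$, the transpose of the first factor has a
kernel of dimension $\kappa_{q-p}(y')$. By Sylvester's inequality the
flattening has rank greater than $(r-1)N$.
\end{proof}

\section{The 48-multiplication family}\label{sec:family}

We keep the labels of \cite{Ag}. The \emph{core} $X$ is the union of four
\emph{blocks}
\[
 G_1=\{4,17,34,40\},\quad G_2=\{9,25,28,35\},\quad
 G_3=\{12,19,22,32\},\quad G_4=\{15,38,44,48\}.
\]
The other $32$ terms are \emph{outer}. A support is \emph{mixed} if it
contains an outer term.

\subsection{Established inputs}

We use the following results of \cite{Ag}.
\begin{enumerate}
\item[(A1)] The factors of $D(t)$ have entries in $\bbZ[1/2,t,t^{-1}]$. At
every nonzero parameter in every field of characteristic other than $2$, they
are nonzero and the core spans eight dimensions in each mode. Sixteen fixed
triples, each with one core term and two outer terms, are dependent in mode
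$A$ \cite[\S4]{Ag}.
\item[(A2)] For $t\in\bbC^\times$, invertible maps in the three modes carry
the core of $D(t)$ termwise to that of $D(2)$, with the terms of $G_4$
multiplied by $t/2$ \cite[\S8]{Ag}.
\item[(A3)] At $t=2$, every nonempty support of size at most eleven has
$\varphi\ge1$. So does every mixed twelve-support, except for exactly twenty,
whose spans have dimensions $(8,8,8)$. These twenty have border rank twelve,
as do all core twelve-supports other than the four unions of three blocks
\cite[\S\S4, 7, 9]{Ag}.
\item[(A4)] At $t=2$, modulo the core span in any mode, the outer factors lie
on eight independent lines, four on each \cite[\S7]{Ag}. The eight-supports
that are dependent in all three modes are the same at $t=2$ as over $\bbQ(t)$
\cite[\S4.2]{Ag}.
\end{enumerate}
Input (A4) is needed only for the generic rank statement.

\subsection{Structure}

The curve passes through the decomposition of \cite[\S4]{DPS} at $t=1/4$, up
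to rescaling of the factors and transposition of the third. We describe this
point in the coordinates of \cite{DPS}. Its outer terms are indexed by the
edges $(\lambda,\mu)$ of a bipartite graph $\Gamma$, with
$\lambda,\mu\in\{1,\dots,8\}$. The two outer terms in the triple of $x\in X$
are said to lie \emph{over} $x$. Up to a scalar, the term with edge
$(\lambda,\mu)$ over $x$ is
\begin{equation}\label{eq:outer}
 \mathbf u_\lambda\mathbf v_\mu\tp\otimes
 \mathbf w_x\mathbf k_\lambda\tp\otimes\mathbf p_x\mathbf z_\mu\tp .
\end{equation}
Here $\mathbf w_x$ and $\mathbf p_x$ are given in Table~\ref{tab:core}, and
\[
\begin{array}{c|llll}
i&\mathbf u_i&\mathbf v_i&\mathbf k_i&\mathbf z_i\\\hline
1&(-1,1,1,1)&\mathbf u_1&(0,1,0,0)&(1,-1,0,1)\\
2&(1,-1,1,1)&\mathbf u_2&(-1,0,1,1)&(0,0,1,0)\\
3&(1,1,-1,1)&\mathbf u_3&(1,0,0,0)&(1,-1,1,0)\\
4&(1,1,1,-1)&\mathbf u_4&(0,1,1,1)&(0,0,0,1)\\
5&(1,1,-1,-1)&e_3&(1,0,-1,0)&(0,1,-1,0)\\
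6&(1,1,1,1)&e_4&(0,1,1,0)&(0,1,0,-1)\\
7&(1,-1,-1,1)&e_1&(0,1,0,1)&(1,0,0,1)\\
8&(1,-1,1,-1)&e_2&(1,0,0,-1)&(1,0,1,0)
\end{array}
\]
To write the first factors of the core, put
$(\pi_0,\pi_1,\pi_2,\pi_3)=(e_1+e_2,\,e_1-e_2,\,e_3+e_4,\,e_3-e_4)$ and
$[ij]=\pi_i\pi_j\tp$. We use the basis
\begin{align*}
s_1&=[00]+[33]-[12]-[21],& s_2&=[10]+[23]-[31]-[02],\\
s_3&=[22]+[30]-[01]-[13],& s_4&=[22]+[30]+[01]+[13],\\
h_1&=[21]+[33],\quad h_2=[00]+[12],& h_3&=[02]+[10],\quad h_4=[31]+[23]
\end{align*}
of $A(X)$, and scale $a_x$ as in Table~\ref{tab:core}.

\begin{table}[htbp]
\centering
$\begin{array}{@{}ccllll@{}}
\toprule
&x&\text{edges over }x&a_x&\mathbf w_x&\mathbf p_x\\
\midrule
G_1&4&(5,5),(6,6)&s_2+(h_4-h_3)&e_3-e_4&e_1+e_2\\
&17&(5,7),(6,8)&s_1+(h_2-h_1)&e_1+e_2&e_3+e_4\\
&34&(7,5),(8,6)&s_1-(h_2-h_1)&e_3+e_4&e_3-e_4\\
&40&(7,7),(8,8)&s_2-(h_4-h_3)&e_1-e_2&e_1-e_2\\
\midrule
G_2&9&(1,1),(2,2)&s_1-(h_1+h_2)&e_1-e_2&e_1-e_2\\
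&25&(1,3),(2,4)&s_2+(h_3+h_4)&e_1+e_2&e_3+e_4\\
&28&(3,1),(4,2)&s_2-(h_3+h_4)&e_3+e_4&e_3-e_4\\
&35&(3,3),(4,4)&s_1+(h_1+h_2)&e_3-e_4&e_1+e_2\\
\midrule
G_3&12&(6,1),(8,3)&s_3+(h_3-h_1)&e_1-e_3&e_1+e_3\\
&22&(6,2),(8,4)&s_4+(h_1+h_3)&e_1+e_3&e_2+e_4\\
&19&(5,1),(7,3)&s_4-(h_1+h_3)&e_2+e_4&e_2-e_4\\
&32&(5,2),(7,4)&s_3-(h_3-h_1)&e_2-e_4&e_1-e_3\\
\midrule
G_4&15&(1,5),(3,7)&s_3-(h_2-h_4)&e_1+e_3&e_2+e_4\\
&48&(1,6),(3,8)&s_4-(h_2+h_4)&e_2-e_4&e_1-e_3\\
&44&(2,5),(4,7)&s_4+(h_2+h_4)&e_1-e_3&e_1+e_3\\
&38&(2,6),(4,8)&s_3+(h_2-h_4)&e_2+e_4&e_2-e_4\\
\bottomrule
\end{array}$
\caption{The sixteen triples of $D(1/4)$.}\label{tab:core}
\end{table}

We name the patterns in this table.
\begin{itemize}
\item The vertex indices $1,\dots,4$ have one \emph{type}, and $5,\dots,8$
have the other. The \emph{$B$-halves} $G_1\cup G_3$ and $G_2\cup G_4$ are
determined by the type of $\lambda$. The \emph{$C$-halves} $G_1\cup G_4$ and
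$G_2\cup G_3$ are determined by the type of $\mu$.
\item The \emph{sides} are $G_1\cup G_2$ and $G_3\cup G_4$. The two blocks of
a side are \emph{opposite}. Blocks on different sides are \emph{adjacent}, and
together form a half.
\item Two elements of a block form a \emph{row} if their edges have the same
$\lambda$-vertices, a \emph{column} if they have the same $\mu$-vertices, and
a \emph{diagonal} otherwise.
\item A \emph{quad} consists of the four elements with the same $s_j$. It is a
union of two diagonals. The first factors of a diagonal are $s_j\pm\delta$,
and we call $\delta$ its \emph{offset}.
\item A \emph{link} is a pair with the same $\mathbf w_x$. Its members lie in
opposite blocks and in different quads. Passing to linked elements exchanges
rows and columns.
\end{itemize}
Finally, put $\beta_\mu=\mathbf v_\mu(-1,1,1,1)$ for $\mu\le4$ and
$\beta_\mu=\mathbf v_\mu(1,1,0,0)$ for $\mu\ge5$. Put
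$\gamma_\lambda=\mathbf u_\lambda(1,-1,1,1)$ for $\lambda\le4$ and
$\gamma_\lambda=\mathbf u_\lambda(0,0,1,-1)$ for $\lambda\ge5$.

\begin{proposition}\label{prop:structure}
Over any field of characteristic other than $2$, the decomposition $D(1/4)$
has the following properties.
\begin{enumerate}
\item[\rm(S1)] Every vertex of $\Gamma$ has two neighbors of each type. Two
vertices have at most two common neighbors. The four edges over a link are
disjoint, and no edge of $\Gamma$ joins two of them.
\item[\rm(S2)] The $\beta_\mu$ form a basis of a complement of $B(X)$, and the
$\gamma_\lambda$ form a basis of a complement of $C(X)$. For an edge
$e=(\lambda,\mu)$ over $x$, the factor $b_e$ is a combination of $\beta_\mu$
and $b_x$, and $c_e$ is a combination of $\gamma_\lambda$ and $c_x$. All four
coefficients are nonzero.
\item[\rm(S3)] In mode $B$, the two $B$-halves span complementary
four-dimensional subspaces of $B(X)$. Any five elements of a $B$-half span its
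subspace. Its dependent four-sets are twelve circuits: a row of one block with
a column of the other, or a diagonal of each. The same holds for the
$C$-halves in mode $C$.
\item[\rm(S4)] In mode $A$, each triple is a circuit. Modulo $A(X)$, the four
outer factors over a link are nonzero and proportional, and the eight
resulting lines are independent. If $e,e'$ lie over the two members $x,x'$ of
a link, then $\spn(a_e,a_{e'})$ contains a \emph{cross vector}
\[
 \sigma+\xi a_x+\xi'a_{x'},\qquad \xi\xi'\ne0 .
\]
Here $\sigma=s_3+s_4$ for the links $\{9,40\},\{35,4\}$; $\sigma=s_3-s_4$ for
$\{25,17\},\{28,34\}$; $\sigma=s_1+s_2$ for $\{22,15\},\{19,38\}$; and
$\sigma=s_1-s_2$ for $\{12,44\},\{32,48\}$.
\end{enumerate}
\end{proposition}

\begin{proof}
Property (S1) is read from the table. Properties (S2) and (S4) are identities
between the listed $4\times4$ matrices, with coefficients $\pm2^j$. For
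example, with $b_9$ and $c_9$ as in \cite{DPS}, the scalar $1/8$ being part of
$c_9$,
\[
 b_9+2\mathbf w_9\mathbf k_2\tp=\beta_2,\qquad
 8c_9+2\mathbf p_9\mathbf z_2\tp=\gamma_2 .
\]
The first factors over $9$ and $40$ are proportional to
$[11]+[22]\pm\frac12a_9$ and $[11]-[30]\pm\frac12a_{40}$, and
$[22]+[30]=\frac12(s_3+s_4)$. The independence assertions follow because the
$48$ factors span all sixteen dimensions in each mode.

For (S3), work modulo the span of the $\beta_\mu$. Then $b_x$ is a multiple of
$\mathbf w_x\otimes\bar{\mathbf k}_\lambda$, where $\bar{\mathbf k}_\lambda$
is the class of $\mathbf k_\lambda$ modulo $(-1,1,1,1)$ and $(1,1,0,0)$. This
class lies on one of two independent lines, according to the type of
$\lambda$. So each $B$-half is a copy of the configuration
$\{e_1\pm e_2,e_3\pm e_4\}\cup\{e_1\pm e_3,e_2\pm e_4\}$, whose dependencies
are as stated. Mode $C$ is treated in the same way, with $\mathbf p_x$ and
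$\mathbf z_\mu$.
\end{proof}

These properties are symmetric under exchanging $B$ with $C$, $\mu$ with
$\lambda$, and columns with rows. By (S3), within a half, a factor from one
block involves all four factors of the other block.

The table also gives four facts about offsets.
\begin{enumerate}
\item[(O1)] Any three offsets are independent. So are the four offsets of any
two blocks.
\item[(O2)] The planes spanned by the offsets of the four quads are pairwise
complementary.
\item[(O3)] Each offset is half of a signed sum of the four offsets on the
other side.
\item[(O4)] Let $\varepsilon,\varepsilon'$ be the offsets of a block. Then
$\varepsilon+\varepsilon'$ is a signed sum of the two offsets of one quad on
the other side, and $\varepsilon-\varepsilon'$ is a signed sum of those of the
other quad.
\end{enumerate}
For $U\subseteq X$ put $\nu(U)=|U|-d_A(U)$ and $\theta(U)=d_B(U)+d_C(U)-|U|$,
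so that $\varphi(U)=\theta(U)-\nu(U)$. Most of the following bounds also
appear, at $t=2$, in the census of \cite[\S7]{Ag}.

\begin{lemma}[Core spans]\label{lem:core}
In characteristic other than $2$, let $U\subseteq X$ have size $u\le13$.
\begin{enumerate}
\item[\rm(a)] We have $\nu(U)\le0,1,2,3,4$ for $u\le3,7,9,10,11$ respectively,
and $d_A(U)=8$ for $u=13$. The following sets are $A$-independent: halves,
four-sets other than quads, and sets of size at most six that meet every quad.
\item[\rm(b)] $\theta(U)\ge\min(u,3)$, and $\theta(U)\ge4$ for $5\le u\le11$.
\item[\rm(c)] $d_A(U)+d_B(U)-u\ge\min(u,3)$ for $u\le9$.
\item[\rm(d)] $\varphi(U)\ge1$ for $1\le u\le11$.
\end{enumerate}
\end{lemma}

\begin{proof}
The dimension $d_A(U)$ is the number of quads met, plus the dimension spanned
by differences within quads. Two elements of a quad contribute a line in its
plane, and three contribute the whole plane. Now (O1) and (O2) give (a).

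If $U$ has $p$ and $q$ elements in the two blocks of a half, its nullity in
that half is $\max(p+q-4,0)$. The only exception is a circuit, where $p=q=2$
and the nullity is one. The sum of these nullities over the four halves is
$u-\theta(U)$, and running through the four block sizes gives (b).

For (c), a quad is $B$-independent, $d_B(U)\ge4$ for $u\ge5$, and
$d_B(U)\ge5$ for $u\ge8$ unless $U$ is a half. Combine this with (a).

Part (d) follows from (a) and (b) when $u\le10$. An eleven-set with $\nu=4$
misses a quad. Its block sizes, side by side, are then $(2,1\,|\,4,4)$ or
$(2,2\,|\,4,3)$, and $\theta=5$.
\end{proof}

By (A2), these statements hold for the core of every complex $D(t)$. In
particular, by Theorem~\ref{thm:span}, that core has border radius at least
$11$.

\section{Border rigidity through twelve}\label{sec:border}

\begin{proposition}[The four exceptional supports]\label{prop:three}
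For every $t\in\bbC^\times$, each union of three blocks of $D(t)$ has border
rank twelve.
\end{proposition}

\begin{proof}
Name the blocks $F,G,H$ so that $G\cup H$ is a $B$-half and $F\cup G$ is a
$C$-half. Apply Lemma~\ref{lem:koszul} with the $b_i$ as distinguished
vectors, $q=8$ and $p=3$. It suffices to show that
$\kappa_4(c)+\kappa_5(a)<35$. These numbers do not change when factors are
rescaled, so by (A2) we may use Table~\ref{tab:core}.

In a relation counted by $\kappa_4(c)$, the $\omega_i$ with $i\in H$ vanish.
The $b_i$ with $i\in F\cup G$ form a basis of $B(X)$. Expanding in this basis
shows that $\kappa_4(c)$ is the sum of the $C$-nullities of the four-subsets
of $F\cup G$. By (S3), this sum is $12$.

For $\kappa_5(a)$, let $\{g_1,g_2\}$ and $\{g_3,g_4\}$ be the diagonals of
$G$, with offsets $\varepsilon$ and $\varepsilon'$. By (O4), each $h\in H$ has
its own partner $f(h)\in F$ in the same quad such that
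$a_h-a_{f(h)}=\pm(\varepsilon+\varepsilon')$ on one diagonal of $H$, and
$a_h-a_{f(h)}=\pm(\varepsilon-\varepsilon')$ on the other. Let $P$ and $Q$ be
the correspondingly signed sums of the $\omega_h$ over the two diagonals. The
$a_i$ with $i\in F\cup G$ are a basis, so $\sum\omega_i\otimes a_i=0$ is
equivalent to
\[
 \omega_{f(h)}=-\omega_h,\qquad
 \omega_{g_2}=-\omega_{g_1}=\tfrac12(P+Q),\qquad
 \omega_{g_4}=-\omega_{g_3}=\tfrac12(P-Q).
\]
Put $B_0=B(G)=B(H)$. All conditions respect the decomposition of
$\Lambda^5B(X)$ by monomials in the $b_f$, $f\in F$. Fix a monomial of degree
$j$. Exactly $j$ of the $\omega_h$ may then be nonzero, namely those whose
partners occur in the monomial. They lie in $\Lambda^{5-j}B_0$ and satisfy
\[
 b_h\wedge\omega_h=0,\qquad
 b_{g_1}\wedge(P+Q)=b_{g_2}\wedge(P+Q)=0,\qquad
 b_{g_3}\wedge(P-Q)=b_{g_4}\wedge(P-Q)=0 .
\]
There are no solutions for $j=0$. We count the others.
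\begin{itemize}
\item For $j=1$, each of the four monomials contributes one dimension.
\item For $j=2$, suppose first that the two indices $h,h'$ form a diagonal.
One of $P,Q$ is zero. The other is a $3$-vector divisible by all four $b_g$,
so it is zero too. There remains $b_h\wedge b_{h'}\wedge B_0$, of dimension
two. If $h,h'$ do not form a diagonal, identify $\Lambda^3B_0$ with $B_0^*$.
Then $P+Q$ and $P-Q$ each range over a plane, subject to $P(b_h)=Q(b_{h'})=0$.
These two conditions are independent, since $b_h,b_{h'},b_{g_1},b_{g_2}$ are
independent by (S3). So each of the six monomials contributes two dimensions.
\item For $j=3$, both $P$ and $Q$ have the form
$\xi\,b_{g_1}\wedge b_{g_2}\pm\xi'\,b_{g_3}\wedge b_{g_4}$. One of them is
divisible by some $b_h$, whose four coordinates in the basis $(b_g)$ are
nonzero. Hence $P=Q=0$. Each of the four monomials contributes the one
dimension $b_h\wedge b_{h'}$ from its complete diagonal.
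\item For $j=4$, the vectors $P\pm Q$ vanish, and then so do all the
$\omega_h$.
\end{itemize}
Thus $\kappa_5(a)=4+12+4=20$, and $12+20<35$.
\end{proof}

\begin{theorem}\label{thm:border}
The bound $\brho\ge12$ holds on a Zariski-open neighborhood of $D(2)$ in the
variety of complex $48$-term decompositions of $\M{4,4,4}$. In particular it
holds for all but finitely many $D(t)$.
\end{theorem}

\begin{proof}
At $t=2$, by (A3), Theorem~\ref{thm:span} covers all supports of size at most
eleven and all but twenty of the mixed twelve-supports. The remaining supports
are covered by (A3) and Proposition~\ref{prop:three}. Each lower bound on
border rank is an open condition, and there are finitely many supports.
\end{proof}

\section{Uniform rank rigidity through thirteen on the core}\label{sec:core}

\begin{theorem}\label{thm:core}
For every $t\in\bbC^\times$, any thirteen core terms of $D(t)$ sum to a tensor
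of rank thirteen.
\end{theorem}

\begin{proof}
By (A2), we may use the core of Table~\ref{tab:core} and absorb the weights
into the $b_i$. Replace $A,B,C$ by the eight-dimensional core spans. Suppose
that $|S|=13$ and that $T=T_S$ has a shortest decomposition
$\sum_{y\in Y}a_y\otimes b_y\otimes c_y$ with $|Y|\le12$. The matrices
$a_y\otimes c_y$ are then independent. Let $V$ be their span. It contains
every contraction of $T$ in mode $B$.

Choose a block $G$ with the fewest elements in $S$. If some adjacent block is
not contained in $S$, call it $F$. Otherwise $|S\cap G|\le2$, and $F$ is
either adjacent block. By symmetry, assume that $F\cup G$ is a $B$-half. Put
$S_1=S\cap(F\cup G)$ and $S_2=S\setminus S_1$. Then $|S_1|\le6$ and
$|S_2|\ge7$.

\smallskip\noindent\emph{Step 1: $a_i\otimes c_i\in V$ for all $i\in S_1$.}
Project $B$ onto $B(S_1)$ along $B(S_2)$. The terms of $S_1$ and the negatives
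of the surviving terms of $Y$ sum to zero. Partition them into minimal
zero-sum families $E=I\sqcup Y'$, with $I\subseteq S_1$ and $Y'\subseteq Y$.
If $I$ is $B$-independent, contraction in mode $B$ puts $a_i\otimes c_i$ in
$V$ for each $i\in I$. So suppose that some $I$ has $B$-nullity $\eta>0$. By
(S3), either $\eta=1$ and $|I|\in\{4,5\}$, or $\eta=2$ and $|I|=6$.

Let $A'\subseteq A^*$ and $C'\subseteq C^*$ be the annihilators of $A(E)$ and
$C(E)$, and let $p$ and $q$ be their dimensions. A $B$-half is independent in
modes $A$ and $C$, so $p,q\le8-|I|$. Lemma~\ref{lem:split} gives
\[
 (8-p)+(|I|-\eta)+(8-q)\le|I|+|Y'|+1,
\]
and therefore
\[
 |Y\setminus Y'|\le N:=p+q+\eta-3 .
\]
Restricting $T$ to $A'$, or to $C'$, kills the terms of $Y'$. Both
restrictions thus have rank at most $N$.

We now bound these ranks from below. The tensor $T$ is concise, so they are at
least $p$ and $q$ respectively. Suppose $p\ge2$. Some plane in $A'$ kills
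$p-2$ terms of a shortest decomposition of the restriction to $A'$. By
Lemma~\ref{lem:core}(a), this plane annihilates at most eight core factors,
and it annihilates those of $I$. A generic functional in the plane is
therefore nonzero on between five and nine of the $a_i$, $i\in S$. By
Sylvester's inequality and Lemma~\ref{lem:core}(b), its slice has rank at
least four. Similarly, a plane in $C'$ annihilates at most ten core factors,
and its generic slice has rank at least three by Lemma~\ref{lem:core}(c).
Hence
\[
 p\ge2\ \Longrightarrow\ N\ge p+2,\qquad\quad
 q\ge2\ \Longrightarrow\ N\ge q+1 .
\]

If $p,q\le1$, then $N\ge\max(p,q)$ forces $p=q=N=1$. The two slices have rank
one, so by Lemma~\ref{lem:core}(b,c) each involves a single index of $S$.
Deleting these indices leaves an eleven-set with $d_A,d_C\le7$. This
contradicts Lemma~\ref{lem:core}(d).

If $q\ge2$, then $p\ge4-\eta\ge2$. So it remains to treat $p\ge2$, which gives
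$q\ge5-\eta$. This forces $\eta=1$, $q=4$, $|I|=4$ and $N\le6$. Now $I$ is a
circuit with two elements in each $C$-half, and $C'$ is the annihilator of
$C(I)$. For $i\in S_2$, the class $\bar c_i$ of $c_i$ modulo $C(I)$ is
nonzero. The tensors $b_i\otimes\bar c_i$, $i\in S_2$, are independent,
because the two blocks meeting $S_2$ are $B$-independent and lie in different
$C$-halves. The $a_i$, $i\in S_2$, are also independent. Projecting $B$ onto
$B(S_2)$ shows that the restriction to $C'$ has rank at least $|S_2|\ge7>N$.
This completes Step~1.

\smallskip\noindent\emph{Step 2: completion.}
Extend $\{a_j\otimes c_j:j\in S_1\}$ to a basis of $V$ using matrices
$a_y\otimes c_y$. The mode-$B$ contractions of $T_{S_2}$ lie in $V$. Expanding
them in this basis gives vectors $b'_j\in B(S_2)$ such that
\[
 T'=T_{S_2}+\sum_{j\in S_1}a_j\otimes b'_j\otimes c_j
 \qquad\text{satisfies}\qquad \rank T'\le12-|S_1|=|S_2|-1 .
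\]
We show that a flattening of $T'$ has rank at least $|S_2|$. Let $F'$ and $G'$
be the blocks opposite $F$ and $G$. The $C$-halves are $F\cup G'$ and
$F'\cup G$.

Suppose first that $F\not\subseteq S$, and let $\alpha\in A^*$ annihilate
$T'$. Consider each $C$-half separately. Its $b_i$ with $i\in S_2$ are
independent. So each $\alpha(a_i)c_i$ with $i\in S_2$ lies in the span of at
most three third factors of the other block in that half. By (S3),
$\alpha(a_i)=0$. Hence the $A$-flattening has rank at least
$d_A(S_2)=|S_2|$.

Suppose now that $F\cup F'\subseteq S$, so that $|S\cap G|\le2$. Let
$\gamma\in C^*$ annihilate $T'$. For every $\alpha$ vanishing on $A(S_1)$,
\begin{equation}\label{eq:completion}
 \sum_{i\in S_2}\alpha(a_i)\gamma(c_i)\,b_i=0 .
\end{equation}
A functional vanishing on $A(F)$ can be prescribed freely on the two offsets
of $F'$ and on the two $s_j$ belonging to the side $G\cup G'$. We claim that
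$\gamma$ vanishes on $C(F')$.

If $S\cap G$ is not a diagonal, give the offsets of $F'$ the values $2$ and
$0$, in either order. By (O3), the offsets of $G\cup G'$ receive values
$\pm1$. Choose $\alpha(s_j)=\pm1$ so that $\alpha$ vanishes on $A(S\cap G)$.
On $S_2$, the support of $\alpha$ then consists of a diagonal of $F'$ and at
most one element of each diagonal of $G'$. This set is $B$-independent by
(S3), so \eqref{eq:completion} proves the claim.

If $S\cap G$ is a diagonal, let $Q$ be its quad and $Q'$ the other quad on
that side. Taking $\alpha$ supported on $Q'$ shows that $\gamma(c_i)=0$ for
$i\in S_2\cap Q'$. Next choose values $\pm1$ on the offsets of $F'$ so that
$\alpha$ kills the offset of $S\cap G$, and put $\alpha(s_j)=0$. By (O4),
$\alpha$ vanishes on all of $Q$. Now \eqref{eq:completion} involves only $F'$,
where $\alpha$ has no zero. This proves the claim again.

The contraction of $T'$ by $\gamma$ therefore involves only the half
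$F\cup G'$, which is $A$-independent. So $\gamma(c_i)=0$ for $i\in S\cap G'$
as well. The $C$-flattening has rank at least $d_C(S_2)=|S_2|$, a
contradiction.
\end{proof}

\section{Mixed supports with small spans}\label{sec:mixed}

In this section we work with $D(1/4)$ over any field of characteristic other
than $2$. Call $J\subseteq X$ \emph{special} if it is a union of two columns
in one $B$-half, or of two rows in one $C$-half. The four blocks have both
forms, so there are $12+12-4=20$ special sets. A \emph{special support} is the
union of the four triples over a special set. By
Proposition~\ref{prop:structure}, its spans have dimensions $(8,8,8)$.

\begin{theorem}[Classification]\label{thm:classify}
Let $S$ be a mixed support with $|S|\le13$, with $\varphi(S)\le0$ and with no
double coloop. Then $S$ is a special support.
\end{theorem}

Write $v(\cdot)$ for the number of vertices covered by a set of edges. For
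$J\subseteq X$, this refers to all the edges over $J$.

\begin{lemma}\label{lem:vertices}
If $|J|=2$, then $v(J)\ge6$, with equality only for a row or a column. If
$|J|=3$ and $v(J)\le8$, or $|J|=4$ and $v(J)\le9$, then $J$ lies in a special
set with the same eight vertices. The vertices of a row, a column or a special
set carry no further edges of $\Gamma$.
\end{lemma}

\begin{proof}
The first and last assertions follow from Table~\ref{tab:core} and (S1). For
the second, $J$ covers at least three $\lambda$-vertices. If it covers exactly
three, it contains a row and an element of an adjacent block. It then covers
at least six $\mu$-vertices, and eight if $|J|=4$, which is excluded. So $J$
covers at least four vertices of each kind, and we may assume that it covers
exactly four $\lambda$-vertices.

If these are not of one type, then $J$ lies in two rows and contains one of
them. It then covers exactly the four $\mu$-vertices of one type, since
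otherwise it covers at least six. After exchanging the roles if necessary, $J$
therefore lies in a $B$-half. The four columns of that half have disjoint
pairs of $\mu$-vertices, so $J$ lies in two of them.
\end{proof}

\begin{lemma}\label{lem:linked}
Let $U\subseteq X$ have size $u$ and contain at least two links.
\begin{enumerate}
\item[\rm(a)] If $u\le5$, or if $U$ consists of three links, then
$\theta(U)=u$.
\item[\rm(b)] If $u=7$, then $\theta(U)\ge5$. The same holds for $u=6$, unless
$U$ consists of three diagonals in different quads.
\item[\rm(c)] If $U$ contains four links and $u\le9$, then $\theta(U)\ge5$,
unless $U$ consists of four diagonals in different quads.
\end{enumerate}
\end{lemma}

\begin{proof}
The links alone have block sizes $(p,p\,|\,q,q)$. Add the remaining elements
and use the nullity formula from the proof of Lemma~\ref{lem:core}. The stated
bounds fail only for sizes $(2,2\,|\,2,0)$ and $(2,2\,|\,2,2)$ in which any
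two adjacent pairs form a circuit. By (S3), opposite pairs are then both rows,
both columns or both diagonals. They are also linked to each other, and links
exchange rows with columns. So all the pairs are diagonals.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:classify}]
Let $O=S\setminus X$, regarded as a set of edges. Let $U$ be the set of
$x\in X$ whose triple meets $S$, and $Z$ the set of those whose triple meets
$S$ at least twice. Put $u=|U|$, $z=|Z|$ and $R=Z\cup(S\cap X)$. Let $f$ be
the number of triples contained in $S$. Let $\ell$ be the number of links
carrying an edge of $O$, and $k$ the number carrying such an edge over both
members. With $m=z+f$, counting gives
\begin{equation}\label{eq:count}
 u+m=|S|\le13,\qquad |R|+k+\ell=u+z\le13-f .
\end{equation}

An edge is a coloop in mode $A$, $B$ or $C$ if no other edge of $O$ has,
respectively, the same link, the same $\mu$ or the same $\lambda$. Two edges
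share at most one of these three data. By (S1), three edges cannot pairwise
share three different ones. As $S$ has no double coloop,
\begin{equation}\label{eq:four}
 |O|\ge\max(4,2k),\qquad \ell\ge\max(2,k).
\end{equation}
Also by (S1), a four-cycle uses four links, and edges over two links form
components with at most two edges each. In particular $v(O)\ge6$ when $k\ge2$.

\paragraph{A formula for $\varphi$.}
By (S4), the image of $A(S)$ modulo $A(X)$ has dimension $\ell$. The
intersection $A(S)\cap A(X)$ is spanned by the $a_x$ with $x\in R$ and by $k$
cross vectors. Let $n$ be the nullity of this list of $|R|+k$ vectors. Then
$d_A(S)=u+z-n$.

By (S2), projection along the $\beta_\mu$ maps $B(S)$ onto $B(U)$. Let $N_B$
be the kernel, and define $N_C$ in the same way. Let $O'$ consist of the edges
of $O$ over $Z$, except that over $x\in Z\setminus S$ we keep only the second
edge listed in Table~\ref{tab:core}. That edge has both the larger $\lambda$
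and the larger $\mu$. Thus $|O'|=m$, and each edge $(\lambda,\mu)\in O'$ gives
a vector of $N_B$ with highest term $\beta_\mu$ and a vector of $N_C$ with
highest term $\gamma_\lambda$. Hence
$g:=\dim N_B+\dim N_C-v(O')\ge0$. With $\theta=\theta(U)$ and
$\psi=v(O')-m-f$, we obtain
\begin{equation}\label{eq:phi}
 0\ge\varphi(S)=\psi+\theta+g-n .
\end{equation}

\paragraph{Bounds on $n$.}
Clearly $n\le\nu(R)+k$. A cross vector has all four $s_j$-coordinates nonzero,
so the inequality is strict if $k\ge1$ and $R$ misses a quad. By
Lemma~\ref{lem:core}(a),
\begin{equation}\label{eq:nsmall}
 n\le\max(k,1)\ \text{ if }|R|\le6,\qquad
 n\le\max(k-1,0)\ \text{ if }|R|\le3 .
\end{equation}
Any three cross vectors on one side are independent. Indeed, exactly two of
them have the same $\sigma$. A relation cannot involve the third, and the four
$a_x$ occurring in the first two are independent. So $n\le|R|+k-3$ when
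$k\ge5$.

Together with \eqref{eq:count} and \eqref{eq:four}, these bounds give $n\le4$.
Equality is possible only in the following cases:
\begin{equation}\label{eq:nfour}
\begin{array}{c|ccccccc}
k&0&1&2&3&4&5&6\\\hline
|R|\text{ at least}&11&10&8&7&4&2&1
\end{array}
\end{equation}

\paragraph{Bounds on $\psi$.}
For $f\le3$ we have
\begin{equation}\label{eq:psi}
\begin{array}{c|ccccc}
m&0&1,2,3&4,5&6&7,8\\\hline
\psi\text{ at least}&0&1&0&-1&-2
\end{array}
\end{equation}
and $\psi\ge0$ whenever $f=0$. To see this, note that $2z+f\le13$ and that
$\Gamma$ is bipartite with no $K_{2,3}$.
\begin{itemize}
\item If $f=0$, then $m\le6$ and $v(O')\ge m$. The inequality is strict for a
nonempty forest.
\item If $f=1$, then $m\le7$, and $O'$ contains two disjoint edges that no
edge joins. So $v(O')\ge m+2$ for $m\le3$. Also $O'$ is not a four-cycle with
at most one pendant edge, so $v(O')\ge m+1$ for $m\le5$. For $m\ge6$ we have
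$v(O')\ge6$.
\item If $f=2$, then $m\le7$. Lemma~\ref{lem:vertices} gives $v(O')\ge6$, and
$v(O')\ge7$ for $m\ge5$.
\item If $f=3$, then $m\le8$. The same lemma gives $v(O')\ge8$, and
$v(O')\ge9$ for $m=8$, where $z=5$.
\end{itemize}

\paragraph{Case $u\le6$.}
If $u\le2$, then $\psi\ge0$, $n=0$ and $\theta=u$, contradicting
\eqref{eq:phi}. For $3\le u\le6$ we claim that $\theta-n\ge3$.

For $k\le1$ this follows from \eqref{eq:nsmall} and Lemma~\ref{lem:core},
since a four-set with $\theta=3$ lies in a half and so has $n=0$. For $k\ge2$
it follows from \eqref{eq:nsmall} and Lemma~\ref{lem:linked}, except in two
cases, where $\theta\ge4$ and we need $n\le1$. In the first, $U$ consists of
three diagonals in different quads. Then $U$ is $A$-independent and misses a
quad, so $n\le k-1=1$. In the second, $u=4$ and $k=2$. Here $n=2$ would
require $U$ to meet every quad and $A(U)$ to contain some $\sigma$. That is
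impossible, because distinct offsets are not proportional.

The claim, \eqref{eq:phi} and \eqref{eq:psi} force $f=4$. Let $J$ be the core
part of the four triples. Then $\psi=v(J)-12\le-3$, so $J$ is special by
Lemma~\ref{lem:vertices}. Suppose that $S$ has a thirteenth term, in the
triple of some $x\notin J$. If $b_x\notin B(J)$ and $c_x\notin C(J)$, this
term is a coloop in $B$ and $C$. Otherwise $J\cup\{x\}$ lies in a half, which
contains no link and is independent in the two remaining modes. The term is
again a double coloop. So $S$ is a special support.

\paragraph{Case $u=7$.}
Here $\psi\ge-1$. If $k\le1$, then $n\le2$ and $\theta\ge4$. If $k\ge2$, then
$\theta\ge5$. So \eqref{eq:phi} forces $n=4$ and $\psi=-1$. By
\eqref{eq:nfour}, $k=3$ and $|R|=7$. Then \eqref{eq:count} gives $f=0$, so
$\psi\ge0$, a contradiction.

\paragraph{Case $8\le u\le11$.}
Here $\psi\ge0$ and $\theta\ge4$. Hence $\psi=0$ and $\theta=n=4$. If $z=0$,
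then $u=|R|+|O|\ge12$ by \eqref{eq:four} and \eqref{eq:nfour}. So $z\ge1$, and
\eqref{eq:psi} gives $m\in\{4,5\}$ and $u\le9$.

If $k\le3$, then $|R|+k\ge10$, so $f+\ell\le3$. Thus $O'$ is a forest. If
$f=1$, then $\ell=2$ and the forest has at least two components. In either
case $\psi\ge1$, a contradiction.

So $k=4$ and $|R|\le5$. By Lemma~\ref{lem:linked}, $U$ consists of four
diagonals in different quads. By (O1), any seven of its elements are
$A$-independent. Since $n=4$, all four cross vectors lie in $A(R)$. Therefore
$R$ meets every quad, and each side has an element of $U\setminus R$. The two
cross vectors on one side have the same $\sigma$. Their difference involves
all four elements of $U$ on that side and lies in $A(R)$. This is a dependence
among at most seven elements of $U$, a contradiction.

\paragraph{Case $u\ge12$, $z=0$.}
Here $\psi=0$ and $\theta\ge3$. If $k=0$, then $|R|\le9$ and $n\le2$. So
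$k\ge1$, and every half carries an edge of $O$.

Suppose a $B$-half has at most one element outside $U$, and take an edge
$(\lambda,\mu)\in O$ over an element $x$ of that half. By (S3), $b_x$ is a
combination of factors $b_y$ with $y\in U$ in that half and outside the column
of $x$. In this relation, replace each core factor by the appropriate multiple
of the factor of $S$ in its triple. The result lies in $N_B$ and has a nonzero
$\beta_\mu$-coordinate. So $N_B\ne0$. The same argument applies in mode $C$.

For $u=13$ this gives $g\ge2$, contradicting \eqref{eq:phi}. For $u=12$ it
gives $d_B(S),d_C(S)\ge8$, because $d_B(U)=7$ occurs only when $U$ contains a
$B$-half. So \eqref{eq:phi} forces $d_B(S)=d_C(S)=8$ and $n=4$. By
\eqref{eq:four} and \eqref{eq:nfour}, either $k=2$ and $|R|=8$, or $k\ge4$ and
$R\ne\varnothing$. The first alternative is excluded by
\begin{equation}\label{eq:eighteen}
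 d_B(S)+d_C(S)\ge v(O)+d_B(S\cap X)+d_C(S\cap X)\ge6+12 .
\end{equation}

So let $k\ge4$. Split $S$ according to the two $C$-halves. Each part is
$B$-independent. Let $W'$ and $W''$ be the intersections of their $B$-spans
with $B(X)$. If $O$ covers $j$ of the $\mu$-vertices, then
\[
 \dim W'+\dim W''=12-j,\qquad \dim(W'+W'')=8-j .
\]
Hence $j\le4$, with equality only if $W'=W''$. The same holds for the
$\lambda$-vertices and mode $C$.

Both counts equal four. Otherwise, since $|O|\ge8$, they are three and four.
Each of the $k$ links then gives an induced matching at two of the three
vertices. If these two have degrees $p,p'$ in the subgraph induced on the
seven vertices, at most $4-\max(p,p')$ links do so. The three degrees sum to
at least eight, which gives $k\le3$.

Take $x\in R$. Since $b_x\in W'=W''$, the other block of its $B$-half lies in
$U$. Likewise, so does the other block of its $C$-half. Thus $U$ contains the
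whole side that does not contain $x$. Call this side $\Sigma$. Since $u<16$,
the set $R$ is disjoint from $\Sigma$. The eight outer terms over $\Sigma$ are
$B$-independent, so they span $B(S)$. They cover only four $\mu$-vertices, one
for each column of $\Sigma$. Therefore $B(S)\cap B(X)$ is spanned by four
vectors, each a combination of the two factors of such a column with nonzero
coefficients.

An edge of $O$ not over $\Sigma$ would share its $\mu$-vertex with an edge
over some $y\in\Sigma$. This would give a vector of $B(S)\cap B(X)$ whose
component in one $B$-half is a nonzero multiple of $b_y$, which is impossible.
Hence $|R|=4$. Each block outside $\Sigma$ contains at most two elements of
$R$, and so exactly two. Such a pair is $B$-dependent together with a column,
so it is a row by (S3). The same argument in mode $C$ makes it a column, a
contradiction.

\paragraph{Case $u=12$, $z=1$.}
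Here $f=0$ and $\psi=1$. So $\theta=3$, $g=0$, $n=4$ and $d_B(S)+d_C(S)=17$.
By symmetry $d_B(U)=7$, so $U$ contains a $B$-half. From $|O|\ge4$ we get
$|R|\le10$, so $k\ge1$, and this half carries an edge $(\lambda,\mu)\in O$.
Expand the corresponding core factor in the other block of the half, and
substitute as in the previous case. We obtain a vector of $N_B$ with exactly
one nonzero coordinate of the type of $\mu$, namely that of $\beta_\mu$.

Since $g=0$, the space $N_B$ is spanned by the vector coming from $Z$. Hence
$Z\subseteq S$, and all edges of $O$ over the half have the same $\mu$. It
follows that $k\le2$ and $|R|=|S\cap X|\le9$. By \eqref{eq:nfour}, $k=2$ and
$|R|\ge8$. Now \eqref{eq:eighteen} gives $d_B(S)+d_C(S)\ge18$, a
contradiction. By \eqref{eq:count}, no case remains.
\end{proof}

\begin{corollary}\label{cor:eleven}
For $D(1/4)$ in characteristic other than $2$, every nonempty support of size
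at most eleven has $\varphi\ge1$. The mixed twelve-supports with $\varphi\le0$
are the twenty special supports.
\end{corollary}

\begin{proof}
A smallest counterexample to the first assertion has no double coloop, and it
is mixed by Lemma~\ref{lem:core}(d). Theorem~\ref{thm:classify} excludes it.
Consequently a twelve-support with $\varphi\le0$ has no double coloop, and the
theorem applies again.
\end{proof}

\section{Pointwise and generic rank rigidity through thirteen}\label{sec:rank}

\begin{lemma}\label{lem:special}
Over $\bbC$, every special support of $D(1/4)$ has border rank twelve.
\end{lemma}

\begin{proof}
By symmetry, let the special set be a union of two columns. Project $C$
generically onto $\bbC^5$. Apply Lemma~\ref{lem:koszul} with the projected
$c_i$ as distinguished vectors, $q=5$ and $p=2$. We need
$\kappa_3(a)+\kappa_3(b)<6$.

In mode $A$ the four triples span independent planes. Each contributes the
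wedge of its three third factors, so $\kappa_3(a)=4$.

In mode $B$ the two columns give independent subspaces, so consider the six
terms belonging to one column. Their third factors are a basis of a
six-dimensional space. There the kernel of the projection is spanned by a
vector $h$ with no zero coordinate. Wedging with $h$ embeds the relations
counted by $\kappa_3(b)$ into the relations $\sum\Omega_i\otimes b_i=0$ with
$\Omega_i\in\Lambda^4\bbC^6$ and $c_i\wedge\Omega_i=h\wedge\Omega_i=0$. Such a
relation is a sum, over four-sets $P$, of the monomial $\bigwedge_{i\in P}c_i$
times a $B$-relation supported on $P$. Any three of the six $b_i$ are
independent, and any five have rank four. So no five-set contains two
dependent four-sets. The condition $h\wedge\Omega_i=0$ therefore kills each
summand separately, and $\kappa_3(b)=0$.
\end{proof}

\begin{theorem}\label{thm:dps}
Over $\bbC$, $\rho(D(1/4))\ge13$ and $\brho(D(1/4))\ge11$.
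\end{theorem}

\begin{proof}
A minimal reducible support of size at most thirteen is mixed, by
Theorem~\ref{thm:core}. It is special by Lemma~\ref{lem:minimal} and
Theorem~\ref{thm:classify}, contradicting Lemma~\ref{lem:special}. The border
bound follows from Corollary~\ref{cor:eleven} and Theorem~\ref{thm:span}.
\end{proof}

Since $2\equiv1/4\pmod7$, the decompositions $D(2)$ and $D(1/4)$ have the same
reduction modulo $7$. Write $\bar d$ and $\bar\varphi$ for the functions of
this reduction. Matrix rank cannot increase under specialization. So each span
dimension at $t=2$ is at least its value modulo $7$, and at most its value
over $\bbQ(t)$.

\begin{lemma}[Persistence]\label{lem:persist}
Every special support has span dimensions $(8,8,8)$ at $t=2$ and over
$\bbQ(t)$.
\end{lemma}

\begin{proof}
The twenty mixed supports in (A3) have $\bar\varphi\le0$. By
Corollary~\ref{cor:eleven} they are special, so they are all twenty special
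supports. This proves the assertion at $t=2$.

Over $\bbQ(t)$, the triples give $d_A\le8$. By symmetry it remains to bound
$d_C$. Two outer third factors on the same line in (A4) are dependent modulo
$C(X)$ after reduction as well, so they have the same $\lambda$. The lines of
(A4) therefore correspond to the $\lambda$-vertices in mode $C$, and likewise
to the $\mu$-vertices in mode $B$.

Let $S_0$ be the special support over $J$. Counting dimensions at $t=2$ gives
$C(S_0)\cap C(X)=C(J)$ and $B(S_0)\cap B(X)=B(J)$. Every vertex of $S_0$ lies
on two of its edges. Given one of its four $\lambda$-vertices, let $e,e'$ be
the edges there. Let $e''$ be the other edge at the $\mu$-vertex of $e$, and
let $\bar e$ be the other edge in the triple of $e$. The eight-support
$J\cup\{e,e',e'',\bar e\}$ is dependent in all three modes at $t=2$. By (A4),
it has a $C$-relation over $\bbQ(t)$.

Scale this relation so that it has a nonzero specialization at $t=2$. By (S1),
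the edges $e,e'',\bar e$ have distinct $\lambda$-vertices, and $J$ is
$C$-independent. So the specialization involves $e$ and $e'$, and no other
outer term. The four relations obtained from the four vertices are therefore
independent, and $d_C(S_0)\le8$ over $\bbQ(t)$.
\end{proof}

\begin{theorem}\label{thm:rank}
Over $\bbC$, $\rho(D(t))\ge13$ for $t=2$ and for all but finitely many
$t\in\bbC^\times$.
\end{theorem}

\begin{proof}
Let $t=2$, or let $t$ be a parameter at which $\brho\ge12$ and all span
dimensions take their values over $\bbQ(t)$. By Theorem~\ref{thm:border}, this
omits only finitely many parameters, and every reducible thirteen-support $S$
is minimal. Suppose that one exists. It is mixed by Theorem~\ref{thm:core}. By
Lemma~\ref{lem:minimal}, it has no double coloop in $D(t)$, and
$\bar\varphi(S)\le\varphi(S)\le0$.

By Theorem~\ref{thm:classify}, $S$ has a double coloop $y$ modulo $7$. Put
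$S_0=S\setminus\{y\}$, so that $\bar\varphi(S_0)\le0$. If $S_0\subseteq X$,
then $y$ is outer. In each mode, $X\cup\{y\}$ then spans at least nine
dimensions while $X$ spans eight, so $y$ is a coloop of $S$ in $D(t)$.
Otherwise $S_0$ is special, by Corollary~\ref{cor:eleven}. In two modes, $S$
then spans at least nine dimensions, while $S_0$ spans eight by
Lemma~\ref{lem:persist}. In both cases $y$ is a double coloop in $D(t)$, a
contradiction.
\end{proof}

Theorems~\ref{thm:border}, \ref{thm:dps} and~\ref{thm:rank} together prove
Theorem~\ref{thm:main}.

\section{Consequences}\label{sec:consequences}

\begin{corollary}
Let $D$ be $D(2)$, $D(1/4)$, or any $D(t)$ covered by
Theorem~\ref{thm:rank}. A complex decomposition of $\M{4,4,4}$ with fewer than
$48$ terms shares at most $34$ complete summands with $D$. More generally, one
that discards $k\ge13$ summands of $D$ has length at least $74-2k$.
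\end{corollary}

\begin{proof}
Cancel the shared summands. The $k$ discarded terms have rank $k$ if $k\le13$.
If $k\ge13$ they have rank at least $13-(k-13)$, since adding a product tensor
lowers rank by at most one.
\end{proof}

The radii are invariant under the isotropy group of matrix multiplication, and
$D(1/4)$ lies in the orbit of the AlphaEvolve decomposition \cite{AE,DPS}.
Theorem~\ref{thm:dps} and the corollary therefore apply to that decomposition
as well.

The exact radii remain unknown. We have not proved rank radius thirteen at
every nonzero parameter, or on whole components of the decomposition variety.

\section{Data and dependencies}\label{sec:data}

The explicit data used here are \eqref{eq:outer} and Table~\ref{tab:core},
which restate the factors of \cite[\S4]{DPS} in adapted coordinates.
Theorem~\ref{thm:dps} uses no computer census. Theorem~\ref{thm:core} and
Proposition~\ref{prop:three} use (A2) to reach every nonzero parameter. The
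bounds at $t=2$, and the open border bound, also use the certificates (A1) and
(A3). The generic rank bound uses (A4) in addition. Inputs (A1)--(A4) are
quoted from \cite{Ag} and have not been recomputed.

\end{document}
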